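# Exact minimax bounds for orthogonal sample variance estimators under low-order cumulant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of orthogonal samples estimates the variance of a statistic from $M$ frequency-shifted versions of it. Under an eighth-order cumulant condition its mean squared error is known to be $O(M^{-1}+M^2/T^2)$. We determine how far this can be improved for finite linear combinations of sample autocovariances at nonzero lags. We work with a uniform version of the same condition, with a sufficiently large bound on the cumulant sums and a bound $L$ on a correlation time. The minimax relative mean squared error over all estimators is then asymptotic to $12^{1/3}(L/T)^{2/3}$. Fejér weights on the orthogonal sample attain it, and equal weights with the best $M$ have efficiency exactly $2/3$. We also find the exact trade-off between this worst-case risk and the worst-case risk over 8-wise independent signs, and show that deterministic bandwidths attain it. These results hold for cumulant conditions of orders 8 to 15, and for the sample mean with orders 4 to 7. The exact constants are for series whose moments up to that order are stationary. For strictly stationary ergodic series we prove the lower bounds up to constant factors.

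## 1 Introduction

The asymptotic variance of a time series statistic is usually harder to estimate than the parameter itself. For a weighted average of the periodogram it involves the fourth-order spectrum, and consistent estimators go back to Taniguchi (1982) and Keenan (1987). Subba Rao (2016) proposed a very simple one. The statistic is recomputed with one Fourier transform shifted by $r=1,\ldots,M$ frequencies, and the squared moduli of this *orthogonal sample* are averaged. Lemma 2.2 of that paper bounds the mean squared error by
$$O\left(\frac1M+\frac{M^2}{T^2}\right)\tag{1.1}$$
for eighth-order stationary series satisfying a weighted summability condition on the cumulants. Its Section 4 proposes choosing $M$ from the data. This leaves open how much could be gained by a better choice of $M$, or by a different estimator altogether.

Most optimality theory for such problems compares lag-window estimators with one another (Parzen, 1957; Andrews, 1991; Kolokotrones, Stock and Walker, 2024). Lower bounds for all estimators of a spectral density give the rate at a point (Samarov, 1977), or the exact constant for integrated risk (see Efromovich, 1998). For the value of a function at a point in Gaussian white noise, the best linear estimator is within a factor $1.25$ of the minimax risk (Ibragimov and Khasminskii, 1984; Donoho and Liu, 1991), and linear minimax estimators can typically be improved (Sacks and Strawderman, 1982). In that model bias and variance must be traded against each other (Low, 1995; Derumigny and Schmidt-Hieber, 2023). Nevertheless a data-driven bandwidth adapts in mean squared error at only a logarithmic cost (Lepski, 1990; Brown and Low, 1996). We know of no earlier exact minimax constant, over all estimators, for the mean squared error of a long run variance under a finite smoothness condition.

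We obtain such a constant under the kind of condition used for (1.1). Under that condition, neither nonlinear estimation nor bandwidth selection gives any first-order gain in the worst-case risks that we consider.

A one-dimensional example shows the mechanism. Suppose that $S$ has mean $\lambda$ or $-\lambda$ and variance one, and that nothing else is known about its law. Both laws may then be supported on the two points $\pm\sqrt{1+\lambda^2}$. Every function on two points is affine, so no estimator beats the best affine one. This argument goes back to Hodges and Lehmann (1950). In our problem $S$ is a polynomial of degree four in the data, so eight moments of the data determine two moments of $S$. We make $S$ nearly two-valued while preserving *every* joint moment of the series up to order eight exactly. The correction that achieves this uses duality and hypercontractivity, as in the work of O'Donnell and Zhao (2018) on $k$-wise uniform distributions. We choose the perturbation as in the hardest-subfamily method of Donoho and Liu (1991). Stationary $k$-wise independent sequences were used for counterexamples to the central limit theorem by Bradley and Pruss (2009).

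In Section 2 we compute the exact risk of weighted orthogonal samples and give the matching lower bound. In Section 3 we consider data-driven bandwidths, other orders of cumulant condition, and strict stationarity. The longer proofs are in the supplementary material.

## 2 The efficiency of orthogonal samples

### 2.1 Notation and assumptions

We observe $X_1,\ldots,X_T$ from a zero mean series. Let $\omega_k=2\pi k/T$ and $J_T(\omega_k)=(2\pi T)^{-1/2}\sum_{t=1}^TX_te^{it\omega_k}$. We treat two kinds of statistic, indexed by their degree $d$.

**The sample mean ($d=1$).** Put $Y_t=X_t$, $\ell=0$ and $A_T(r)=T^{-1}\sum_{t=1}^TX_te^{-it\omega_r}$.

**Combinations of sample autocovariances ($d=2$).** Let $\phi(\omega)=2\pi\sum_{j=1}^{\ell}a_je^{-ij\omega}$, where $\ell$ is fixed and the $a_j$ are real with $\sum_ja_j^2=1$. Put
$$A_T(r)=\frac1T\sum_{k=1}^T\phi(\omega_k)J_T(\omega_k)\overline{J_T(\omega_{k+r})},\qquad Y_t=\sum_{j=1}^{\ell}a_jX_tX_{t+j}.$$

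In both cases
$$A_T(r)=\frac1T\sum_{t=1}^TY_t^{\circ}e^{-it\omega_r},\tag{2.1}$$
where $Y_t^\circ$ is $Y_t$ with its time indices reduced modulo $T$. The statistic is $A_T(0)$, and the $A_T(r)$ with $r\ne0$ form its orthogonal sample. The quantity to be estimated is
$$V=\lim_{T\to\infty}T\,\mathrm{var}[A_T(0)]=\sum_{h\in\mathbb Z}\gamma(h),\qquad\gamma(h)=\mathrm{cov}(Y_0,Y_h).$$

Let $\kappa_s(j_1,\ldots,j_{s-1})=\mathrm{cum}(X_0,X_{j_1},\ldots,X_{j_{s-1}})$. Fix an integer $p\ge2d$ and constants $\beta\ge1$, $L>0$ and $K$.

**Assumption 2.1.** The moments of $\{X_t\}$ up to order $p$ exist and are shift invariant. For $2\le s\le p$ and $1\le i<s$,
$$\sum_{j_1,\ldots,j_{s-1}}(1+|j_i|^\beta)\,|\kappa_s(j_1,\ldots,j_{s-1})|\le K.$$

Let $\mathcal C$ be the class of zero mean series that satisfy Assumption 2.1 and
$$V\ge1/K,\qquad\sum_h|h|^\beta|\gamma(h)|\le LV.\tag{2.2}$$
The main case is $\beta=1$, where $L$ bounds a correlation time of $\{Y_t\}$. Every series with $V>0$ that satisfies Assumption 2.1 of Subba Rao (2016) belongs to such a class.

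Let $\mathcal W$ be the class of $\pm1$-valued series in which any $p$ terms are independent and symmetric. These series have $V=1$, and their cumulants up to order $p$ are those of independent signs. Throughout we assume $K\ge K_0$, where $K_0\geq1$ is the constant of Lemma A.2 and depends only on $p,\beta,L$ and the statistic. In particular $\mathcal W\subset\mathcal C$.

An estimator $\widehat V$ is any measurable function of $X_1,\ldots,X_T$. Its risk is $\mathrm E(\widehat V/V-1)^2$, and we write
$$R(\widehat V)=\sup_{\mathcal C}\mathrm E(\widehat V/V-1)^2,\qquad R_0(\widehat V)=\sup_{\mathcal W}\mathrm E(\widehat V-1)^2.$$
Limits are taken as $T\to\infty$, and $\sim$ means that the ratio tends to one.

### 2.2 The risk of weighted orthogonal samples

The estimator of Subba Rao (2016) is
$$\widehat V_M=\frac TM\sum_{r=1}^M|A_T(r)|^2.$$
We compare it with a weighted version. Let $w(x)=(1-|x|^\beta)_+$ and
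$$\widetilde V_m=T\sum_{r=1}^{T-1}\Omega_r|A_T(r)|^2,\qquad\Omega_r=\frac1T\sum_hw(h/m)\cos(h\omega_r).$$
This family of windows appears in Parzen (1957). For $\beta=1$ and integer $m$, the $\Omega_r$ are the nonnegative Fejér weights. Then $\widetilde V_m$ is the circular form of the estimator of Bartlett (1950) and Newey and West (1987), applied to $Y_t^\circ$. Define
$$c_\beta=2\int w^2=\frac{8\beta^2}{(\beta+1)(2\beta+1)},\qquad\sigma_m^2=\frac{c_\beta m}{T},\qquad b_m=\frac{L}{m^\beta}.$$

**Theorem 2.1.** *Suppose $p\ge4d$.*

*(i) If $m\to\infty$ and $m/T\to0$, then $R_0(\widetilde V_m)\sim\sigma_m^2$ and $R(\widetilde V_m)\sim\sigma_m^2+b_m^2$.*

*(ii) If $\beta=1$, $M\to\infty$ and $M/T\to0$, then*
$$R_0(\widehat V_M)\sim\frac1M,\qquad R(\widehat V_M)\sim\frac1M+\frac{4L^2M^2}{T^2}.$$

**PROOF** See Section A. $\Box$

Part (ii) supplies the exact constants in (1.1). The sum $\sigma_m^2+b_m^2$ is smallest at
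$$m_*=(2\beta L^2T/c_\beta)^{1/(2\beta+1)},$$
and $m\le m_*$ is equivalent to $\sigma_m^2\le2\beta b_m^2$.

### 2.3 A lower bound for all estimators

Our main result is that Theorem 2.1(i) cannot be improved at any bandwidth $m\le m_*$.

**Theorem 2.2.** *Suppose $4d\le p<8d$, and let $\widehat V$ be any sequence of estimators.*

*(i) We have $R(\widehat V)\ge(1-o(1))(\sigma_{m_*}^2+b_{m_*}^2)$. Consequently*
$$\inf_{\widehat V}R(\widehat V)\sim(2\beta+1)\,L^{2/(2\beta+1)}\left(\frac{c_\beta}{2\beta T}\right)^{2\beta/(2\beta+1)}.$$

*(ii) Let $m\to\infty$ with $m\le m_*$. If $R_0(\widehat V)\le(1+o(1))\sigma_m^2$, then*
$$R(\widehat V)\ge(1-o(1))(\sigma_m^2+b_m^2).$$

*Both statements also hold along any sequence of sample sizes tending to infinity.*

**PROOF** See Section A. $\Box$

**Example 2.1.** Take a sample autocovariance at a nonzero lag, with $p=8$ and $\beta=1$, which is the setting of (1.1). The best number of orthogonal samples in Theorem 2.1(ii) is $M\sim\frac12(T/L)^{2/3}$. For this choice,
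$$R(\widehat V_M)\sim3\,(L/T)^{2/3},\qquad\inf_{\widehat V}R(\widehat V)\sim12^{1/3}(L/T)^{2/3}.$$
The risk can therefore be multiplied by $(2/3)^{2/3}\approx0.763$, and by no smaller factor. The same numbers hold for the sample mean with $p=4$.

The comparison is simpler in terms of sample size, and it extends to larger $M$.

**Corollary 2.1.** *Suppose $\beta=1$, $4d\le p<8d$, $M\ge\frac12(T/L)^{2/3}$ and $M/T\to0$. Some estimator based on $\lceil2T/3\rceil$ observations has both risks, $R_0$ and $R$, at most $1+o(1)$ times those of $\widehat V_M$ based on $T$ observations. For $0<\delta<2/3$, no estimator based on $\lfloor\delta T\rfloor$ observations has this property.*

**PROOF** For the first claim, apply Theorem 2.1(i) with $m=T/(2M)$ and sample size $\lceil2T/3\rceil$. For the second, let $T'=\lfloor\delta T\rfloor$ and $m=3T'/(4M)$. The condition on $M$ gives $m\le(3L^2T'/2)^{1/3}$, so Theorem 2.2(ii) applies at sample size $T'$. It yields
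$$R\ge(1-o(1))\left[\frac1M+\Big(\frac2{3\delta}\Big)^2\frac{4L^2M^2}{T^2}\right].$$
Since $4L^2M^2/T^2\ge1/(2M)$, this exceeds $R(\widehat V_M)$ by a factor bounded away from one. $\Box$

## 3 Selection of the bandwidth

A selection rule aims to average over many frequencies when the series is close to white noise, and over few when it is not. In our notation, it aims to reduce $R_0$ without increasing $R$. Theorem 2.2 applies to every such rule, including the average squared criterion of Subba Rao (2016), and has the following consequence.

**Theorem 3.1.** *Suppose $4d\le p<8d$ and $R(\widehat V)\to0$. Then there is a deterministic sequence $m$ such that*
$$R_0(\widetilde V_m)\le(1+o(1))R_0(\widehat V)\quad\text{and}\quad R(\widetilde V_m)\le(1+o(1))R(\widehat V).$$

**PROOF** Put $m=\min\{m_*,TR_0(\widehat V)/c_\beta\}$. Suppose that $m$ is bounded along a subsequence. Choose $m'\le m_*$ tending to infinity so slowly that $R(\widehat V)=o(b_{m'}^2)$. Then Theorem 2.2(ii), applied with $m'$, gives a contradiction. Hence $m\to\infty$.

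The first inequality now follows from Theorem 2.1. For the second, combine Theorem 2.1 with Theorem 2.2(i) at the sample sizes where $m=m_*$, and with Theorem 2.2(ii) at the others. $\Box$

For example, let $d=2$, $p=8$ and $\beta=1$. The usual mean squared error for twice differentiable spectra is $O(T^{-4/5})$. An estimator that achieves this rate on $\mathcal W$ has risk at least a constant times $T^{-2/5}$ on $\mathcal C$, although the minimax rate there is $T^{-2/3}$.

The next result covers the other values of $p$, and strictly stationary series.

**Theorem 3.2.** *Let $q=\lfloor p/(4d)\rfloor$. In (ii) and (iii), suppose $q\ge1$, $m\to\infty$ and $m\le m_*$.*

*(i) If $q=0$, no estimator is consistent at every member of $\mathcal C$.*

*(ii) Suppose $\widehat V$ has risk at most $b_m^2$ at every strictly stationary ergodic member of $\mathcal C$. Then, for large $T$, its risk at some strictly stationary ergodic member of $\mathcal W$ is at least $c\,\sigma_m^2(\sigma_m/b_m)^{2q-2}$, where $c>0$ is a constant.*

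*(iii) Let $m'\to\infty$ with $m'\le m$. Let $\widehat V$ equal $\widetilde V_{m'}$ if $|\widetilde V_{m'}-\widetilde V_m|\le b_m$, and $\widetilde V_m$ otherwise. Then*
$$R(\widehat V)=O(b_m^2),\qquad R_0(\widehat V)=O\big(\sigma_{m'}^2+\sigma_m^2(\sigma_m/b_m)^{2q-2}\big).$$

**PROOF** See Section B. $\Box$

For $q=1$, part (ii) shows that the bounds of Theorem 2.2 hold up to constant factors for strictly stationary ergodic series.

Part (iii) shows that the restriction $p<8d$ in Theorems 2.2(ii) and 3.1 is sharp. For instance, take $d=2$, $p=16$, $\beta=1$, $m'=T^{1/5}$ and $m=T^{3/10}$. Then $R_0=O(T^{-4/5})$ and $R=O(T^{-3/5})$. By Theorem 2.1, a deterministic bandwidth with this $R_0$ has $R$ of order at least $T^{-2/5}$.

## Concluding Remarks

For combinations of autocovariances at nonzero lags, and under a uniform version of the eighth-order condition, the bound (1.1) has the best possible order in both terms. The only first-order gain comes from replacing equal weights by Fejér weights, which saves one third of the observations.

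These are worst-case statements, and the least favourable series change with $T$. A data-driven bandwidth may still work well for a particular series. The series that give the exact constants are stationary only up to order $p$, as the assumption behind (1.1) permits. We have not determined the exact constant under strict stationarity, for $p\ge8d$, or for weight functions involving lag zero or infinitely many lags.

## References

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59.

Bartlett, M. S. (1950). Periodogram analysis and continuous spectra. *Biometrika* 37.

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stochastic Process. Appl.* 119.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory.* Holden-Day.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

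Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.

Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* 11.

Efromovich, S. (1998). Data-driven efficient estimation of the spectral density. *J. Amer. Statist. Assoc.* 93.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Ann. Math. Statist.* 21.

Ibragimov, I. A. and Khasminskii, R. Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* 29.

Keenan, D. M. (1987). Limiting behavior of functionals of higher-order sample cumulant spectra. *Ann. Statist.* 15.

Kolokotrones, T., Stock, J. H. and Walker, C. D. (2024). Is Newey–West optimal among first-order kernels? *J. Econometrics* 240.

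Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. arXiv:1806.03569.

Parzen, E. (1957). On consistent estimates of the spectrum of a stationary time series. *Ann. Math. Statist.* 28.

Sacks, J. and Strawderman, W. (1982). Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III.* Academic Press.

Samarov, A. M. (1977). Lower bound for the risk of spectral density estimates. *Problems Inform. Transmission* 13.

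Subba Rao, S. (2016). Orthogonal samples for estimators in time series. arXiv:1611.00398.

Taniguchi, M. (1982). On estimation of the integrals of the fourth order cumulant spectral density. *Biometrika* 69.

# Supplementary material

A function $f$ of finitely many signs has a unique expansion in the monomials $x_U=\prod_{t\in U}x_t$. These are orthonormal under the uniform measure, and all norms and densities of such functions refer to that measure. We write $f^{\le p}$ for the part of $f$ of degree at most $p$. If $f$ has degree at most $k$, then
$$\|f\|_r\le(r-1)^{k/2}\|f\|_2\quad(r\ge2),\qquad\|f\|_2\le e^k\|f\|_1;\tag{S.1}$$
see O'Donnell (2014), Theorems 9.21 and 9.22.

If $f=\sum_Df_Dx_D$ is homogeneous of degree $2d$, let $f^{[k]}$ be the part of $f^k/k!$ of degree exactly $2dk$. Its coefficient at $U$ is the sum of $\prod_if_{D_i}$ over the partitions of $U$ into $k$ sets $D_i$ of size $2d$. By (S.1), $\|f^{[k]}\|_2\le C_k\|f\|_2^k$.

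Constants $C$ never depend on $T$ or $m$, and in Lemma A.2 they do not depend on $K$.

## A Proofs for Section 2

**Lemma A.1.** *If $f$ has degree at most $p$, there is a function $F$ of the same signs with $F^{\le p}=f$ and $\|F\|_\infty\le e^p\|f\|_2$.*

**PROOF** On polynomials $g$ of degree at most $p$, (S.1) gives $|\mathrm Efg|\le e^p\|f\|_2\|g\|_1$. Extend the functional $g\mapsto\mathrm Efg$ to $L^1$ by the Hahn–Banach theorem, and let $F$ represent the extension. $\Box$

### A.1 Stationary series with prescribed autocovariances

Let $m$ be large. Let $\rho=(\rho_h)$ be a real sequence that vanishes unless $\ell<h\le m$ and satisfies
$$\sum_h|\rho_h|\le(2\beta+1)Lm^{-\beta}.$$
Let $y_t$ be the polynomial in the signs $x$ that defines $Y_t$. For $h>\ell$, the products $y_ty_{t+h}$ are homogeneous of degree $2d$ and have norm one. Products with different $(t,h)$ share no monomial. Define coefficients $\alpha_D$ by the formal identity
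$$\sum_{t\in\mathbb Z}\sum_h\rho_hy_ty_{t+h}=\sum_D\alpha_Dx_D.$$
They are shift invariant, and vanish unless $|D|=2d$ and $D$ has diameter at most $m+\ell$. Moreover
$$\sum_{D:\,\min D=0}\alpha_D^2=\sum_h\rho_h^2,\qquad\sum_{D\ni0}|\alpha_D|\le Cm^{-\beta}.\tag{A.1}$$

Cut each link $(t,t+1)$ of $\mathbb Z$ independently with probability $m^{-5/4}$. This divides $\mathbb Z$ into blocks. Call a block *short* if it has at most $m^{3/2}$ points, and *long* otherwise. A given point lies in a long block with probability at most $C\exp(-m^{1/4}/2)$. Hence a set of diameter at most $m+\ell$ lies inside one short block with probability $1-O(m^{-1/4})$.

For a short block $B$, put $H_B=\sum_{D\subset B}\alpha_Dx_D$. Then $\|H_B\|_2^2\le m^{3/2}\sum_h\rho_h^2\le Cm^{-1/2}$. Lemma A.1 gives a function $F_B$ with
$$F_B^{\le p}=\sum_{1\le k\le p/(2d)}H_B^{[k]},\qquad\|F_B\|_\infty\le Cm^{-1/4}.$$
We use the same function for all translates of $B$. For large $m$, $1+F_B$ is a probability density.

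Given the cuts, let the signs in different blocks be independent, with density $1+F_B$ in short blocks and uniform in long blocks. Call the resulting law $P_\rho$. For $|U|\le p$,
$$\mathrm E[X_U\mid\text{cuts}]=\sum_{\{D_1,\ldots,D_k\}}\ \prod_{i=1}^k\alpha_{D_i}\,\mathbf 1(D_i\text{ lies inside a short block}),\tag{A.2}$$
where the sum is over the partitions of $U$ into sets of size $2d$.

**Lemma A.2.** *For large $m$, the law $P_\rho$ is strictly stationary and finitely dependent, and it satisfies Assumption 2.1 with a constant $K_0$ that does not depend on $m$ or $\rho$. It has $\gamma(0)=1$. The other autocovariances are linear in $\rho$ and satisfy*
$$\gamma(h)=(1+O(m^{-1/4}))\rho_h\quad(h>\ell),\qquad|\gamma(h)|\le C\max_{j\le2\ell}|\rho_j|\quad(1\le h\le\ell).$$

**PROOF** Stationarity is clear. Two sets of signs separated by more than $3m^{3/2}$ are independent given the cuts, and their conditional laws depend on disjoint sets of cuts. They are therefore independent.

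Write $\mu(U)=\mathrm EX_U$. By (A.2), $\mu(U)=0$ for $0<|U|<2d$. For $|D|=2d$, $\mu(D)$ is $\alpha_D$ times the probability that $D$ lies inside a short block. Expanding $Y_0Y_h$ now gives the statements about $\gamma$.

For the cumulants we use $e^{uX_t}=\cosh u\,(1+X_t\tanh u)$. On any finite set of indices this gives
$$\log\mathrm E\exp\Big(\sum_tu_tX_t\Big)=\sum_t\log\cosh u_t+\log\Big(1+\sum_{U\ne\emptyset}\mu(U)\prod_{t\in U}\tanh u_t\Big).\tag{A.3}$$
Consider $\kappa_s(j_1,\ldots,j_{s-1})$ with $s\le p$, and let $U=\{0,j_1,\ldots,j_{s-1}\}$. Each $U$ arises from a bounded number of index vectors. If $|U|=1$, the cumulant is that of a symmetric sign.

If $|U|\geq2$, then (A.3) expresses the cumulant as a combination of boundedly many products $\mu(U_1)\cdots\mu(U_r)$, with bounded coefficients. Here the $U_i$ are nonempty, $\bigcup_iU_i=U$ and $\sum_i|U_i|\le p$. By (A.2), the cumulant is at most $C\sum\prod_{i=1}^k|\alpha_{D_i}|$ in absolute value, where the sum is over lists $D_1,\ldots,D_k$ with $k\le p$ and union $U$.

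First consider the sets $U$ of diameter at most $p(m+\ell)$. One member of each list contains $0$, and the others lie within distance $Cm$ of $0$. By (A.1) and $\beta\geq1$, these sets contribute at most
$$Cm^\beta\sum_{k=1}^pm^{-\beta}(m^{1-\beta})^{k-1}\le C$$
to the sum in Assumption 2.1.

Any other $U$ has a gap longer than $m+\ell$. Define $\mu^\circ$ as the expectation of the right side of (A.2), with "a short block" replaced by "a block". On sets of size at most $p$ we have $|\mu-\mu^\circ|\le C\exp(-m^{1/4}/2)$. No $D$ with $\alpha_D\ne0$ straddles the gap, and the cuts are independent, so $\mu^\circ$ factorises across the gap. With $\mu^\circ$ in place of $\mu$, the last logarithm in (A.3) therefore splits into two parts, and the mixed coefficient vanishes. Hence the cumulant is $O(\exp(-m^{1/4}/2))$. It is zero if the diameter of $U$ exceeds $3pm^{3/2}$. These sets therefore contribute $o(1)$. $\Box$

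### A.2 Quadratic estimators

**Lemma A.3.** *Suppose $p\ge4d$. Let $\widehat V=T\sum_{r=1}^{T-1}\Omega_r|A_T(r)|^2$, where the $\Omega_r=\Omega_{T-r}$ are any real weights. Put $\eta_h=\sum_{r=1}^{T-1}\Omega_r\cos(h\omega_r)$ and $n=\sum_{h=0}^{T-1}\eta_h^2$. Suppose that*
$$\max_h|\eta_h|=O(1),\qquad n\to\infty,\qquad\sum_{h=0}^{T-1}(\eta_{h+1}-\eta_h)^2=o(n).$$
*Then, uniformly over $\mathcal C$,*
$$\mathrm E(\widehat V/V-1)^2\sim\frac{2n}T+\Big(\frac1V\sum_{h\in\mathbb Z}(1-\eta_h)\gamma(h)\Big)^2.$$

**PROOF** By the formula for cumulants of products (Brillinger, 1981, Theorem 2.3.2), the cumulants of $\{Y_t\}$ up to order four are absolutely summable, uniformly over $\mathcal C$. Writing $\bar Y_t=Y_t-\mathrm EY_0$, it follows that $\|\sum_tv_t\bar Y_t\|_4\le C(\sum_tv_t^2)^{1/2}$ for all real $v_t$.

Let $\Pi=(\eta_{s-t})_{s,t\le T}$. This matrix annihilates constant vectors, and each of its columns has squared norm $n$. By (2.1), $\widehat V=T^{-1}(Y^\circ)'\Pi Y^\circ$. The vector $Y^\circ-Y$ has at most $\ell$ nonzero entries, each bounded in $L^4$. Hence $\widehat V$ differs from $\bar V=T^{-1}\bar Y'\Pi\bar Y$ by $O(\sqrt n/T)$ in $L^2$. Also, by (2.2),
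$$\mathrm E\bar V=\sum_{|h|<T}(1-|h|/T)\eta_h\gamma(h)=\sum_{h\in\mathbb Z}\eta_h\gamma(h)+O(V/T).$$

With $\Gamma=(\gamma(s-t))_{s,t\leq T}$, we have
$$\mathrm{var}[\bar V]=2T^{-2}\,\mathrm{tr}(\Pi\Gamma\Pi\Gamma)+O(1/T),$$
where the remainder is the fourth cumulant term. Write $\Gamma=\sum_h\gamma(h)\Sigma_h$, where $\Sigma_h$ is the cyclic shift by $h$ with at most $|h|$ columns set to zero. In the Frobenius norm,
$$\|\Pi\Sigma_h-\Pi\|_F\le|h|\Big(T\sum_{j=0}^{T-1}(\eta_{j+1}-\eta_j)^2\Big)^{1/2}+(|h|n)^{1/2}.$$
By (2.2), $\|\Pi\Gamma-V\Pi\|_F=o(V\sqrt{Tn})$. Since $\|\Pi\|_F^2=Tn$ and $V\ge1/K$, we obtain $\mathrm{var}[\bar V]\sim2V^2n/T$. The two earlier errors are $o(V\sqrt{n/T})$, which proves the lemma. $\Box$

**PROOF of Theorem 2.1** For $\widetilde V_m$ we have $\eta_h=w(h/m)-\Omega_0$ for $|h|\le T/2$, where $\Omega_0=O(m/T)=o(\sigma_m)$. Thus $n\sim m\int w^2$, and Lemma A.3 applies because $w$ is Lipschitz. For every $h\in\mathbb Z$ we have $0\le1-\eta_h-\Omega_0\le|h/m|^\beta$. So the relative bias is at most $b_m+o(\sigma_m)$ in absolute value on $\mathcal C$, and it is $o(\sigma_m)$ on $\mathcal W$.

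For $\widehat V_M$, put $m=T/(2M)$. Since $|A_T(r)|=|A_T(T-r)|$, we may take $\Omega_r=1/(2M)$ when $\min(r,T-r)\le M$, and zero otherwise. Parseval's identity gives $n=m$ and $\sum_h(\eta_{h+1}-\eta_h)^2\le\omega_M^2n$, so Lemma A.3 applies. With $x=|h|/m$,
$$\eta_h=\frac1M\sum_{r=1}^M\cos(\pi xr/M),\qquad\Big|\eta_h-\frac{\sin\pi x}{\pi x}\Big|\le\frac{\pi x}M.$$

We have $\sin\pi x\ge\pi x(1-x)$ for all $x\ge0$. On $[0,1/2]$ this follows from $\sin y\ge y-y^3/6$, and on $[1/2,1]$ by symmetry. For $x\ge1$ it follows from $\sin\pi x\ge-\pi(x-1)$. Hence $0\le1-\eta_h\le(1+\pi/M)|h|/m$. The bias term in Lemma A.3 is therefore at most $(1+o(1))L^2/m^2$ on $\mathcal C$, and is zero on $\mathcal W$.

It remains to show that both bias bounds are attained. Use Lemma A.2 with a single nonzero $\rho_h$, at $h=\lfloor m\rfloor$, equal to $(1-o(1))Lm^{-\beta}/2$. The $o(1)$ term can be chosen so that (2.2) holds. For both estimators $\eta_{\lfloor m\rfloor}\to0$, and Lemma A.3 gives the matching lower bound. $\Box$

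### A.3 Changing the law without changing the moments

Let $Z$ be standard normal, and let $\mathrm{He}_k$ be the monic Hermite polynomials. The next lemma rests on the classical limit theorem for elementary symmetric polynomials (see Dynkin and Mandelbaum, 1983).

**Lemma A.4.** *Suppose $p<8d$. For each $T$, let $S=\sum_B\xi_B$, where the $\xi_B$ are homogeneous polynomials of degree $2d$ in disjoint sets of signs. Suppose $\sum_B\|\xi_B\|_2^2=1$ and $\max_B\|\xi_B\|_2\to0$. Then, for bounded continuous $g$,*
$$\Big\|g(S)^{\le p}-\sum_{0\le k\le p/(2d)}\widehat g_kS^{[k]}\Big\|_2\to0,\qquad\widehat g_k=\mathrm E[g(Z)\mathrm{He}_k(Z)].$$

**PROOF** By (S.1) and Lyapunov's theorem, $S$ converges to $Z$ in distribution, and each of its moments is bounded. Also $\sum_B\xi_B^2\to1$ and $\sum_B\xi_B^i\to0$ in probability for $i\ge3$.

Let $e_k$ be the $k$th elementary symmetric polynomial in the $\xi_B$. It is homogeneous of degree $2dk$ in the signs, with $\|e_k\|_2\le1$. Newton's identities give
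$$ke_k=Se_{k-1}-e_{k-2}+o_p(1).$$
Comparing this with the recursion for $\mathrm{He}_k$ shows that $k!\,e_k-\mathrm{He}_k(S)\to0$ in probability. By (S.1), the convergence also holds in $L^2$.

Let $g_N=\sum_{k\le N}\widehat g_k\mathrm{He}_k/k!$ with $N\ge3$. Then $g_N(S)^{\le p}=\sum_{k\le p/(2d)}\widehat g_ke_k+o(1)$ in $L^2$. Moreover $\|g(S)-g_N(S)\|_2\to\|g(Z)-g_N(Z)\|_2$, and this limit tends to zero as $N\to\infty$. Since projection is a contraction, the lemma holds with $e_k$ in place of $S^{[k]}$.

Only $k\le3$ occurs. We have $S^{[k]}=e_k$ for $k\le1$, while
$$S^{[2]}-e_2=\sum_B\xi_B^{[2]},\qquad S^{[3]}-e_3=\sum_B\xi_B^{[3]}+\sum_{B\ne B'}\xi_B^{[2]}\xi_{B'}.$$
The summands are orthogonal, so both squared norms are at most $C\sum_B\|\xi_B\|_2^4$, which tends to zero. $\Box$

**Lemma A.5.** *Let $n_0,\ldots,n_3$ be real numbers with $n_0>0$ and $n_0n_2>n_1^2$. There is a bounded continuous $g$ with $\inf g>0$ and $\mathrm E[Z^kg(Z)]=n_k$ for $0\le k\le3$.*

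**PROOF** The moment vectors of such functions form a convex subset of $\mathbb R^4$. Its closure contains the moment vector of every positive measure on two points. Such a measure can have any positive mass, any mean, any positive variance and any skewness. So the closure contains the open set $\{n_0>0,\ n_0n_2>n_1^2\}$. A convex subset of $\mathbb R^4$ contains the interior of its closure. $\Box$

**PROOF of Theorem 2.2** In part (i), set $m=m_*$. Write $\sigma=\sigma_m$ and $b=b_m$. It is enough to prove the bounds along subsequences on which
$$\sigma/b\to\tau\in[0,\sqrt{2\beta}].$$
In part (i), $\tau^2=2\beta$. Since $m\le m_*$, we have $m^{3/2}=o(T)$. Fix a small $\varepsilon>0$.

*Step 1: three stationary laws.* Let $I=\int|x|^\beta w(x)\,dx$. Direct integration gives
$$\int w^2=2\beta I,\qquad\int w=(2\beta+1)I,\qquad c_\beta=4\beta I.$$
Take
$$\rho_h=(1-o(1))\frac b{mI}\,w(h/m)\qquad(h>\ell),$$
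where the $o(1)$ term does not depend on $h$. Let $P_{\pm1}$ be the laws $P_{\pm\rho}$, and let $P_0$ be the law of independent symmetric signs.

By Lemma A.2, $P_\iota$ has $V=1+\iota\Delta$ for $\iota\in\{-1,0,1\}$, where $\Delta\sim(2\beta+1)b\to0$. Under $P_{\pm1}$ we also have $\sum_h|h|^\beta|\gamma(h)|\to L$. We can therefore choose the $o(1)$ term so that all three laws belong to $\mathcal C$. Put $\lambda^2=T\sum_h\rho_h^2$. Then
$$\Delta\sim(2\beta+1)b,\qquad\lambda\sigma\sim2\beta b.\tag{A.4}$$

*Step 2: conditioning on the cuts.* We use the same cuts for all three laws. Let $\mathcal B$ be the set of short blocks contained in $[1,T]$, and put $\theta^2=\sum_{B\in\mathcal B}\|H_B\|_2^2$. By (A.1), $\theta^2\le\lambda^2$.

Consider a set $D\subset[1,T]$ with $\alpha_D\neq0$, at distance more than $m^{3/2}$ from both ends. It lies inside a member of $\mathcal B$ with probability $1-O(m^{-1/4})$. So $\mathrm E\theta^2\sim\lambda^2$, and Markov's inequality gives $\theta/\lambda\to1$ in probability. There is thus a set of *good* configurations $\mathcal B$, with probability tending to one, on which $\theta/\lambda\to1$ uniformly.

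For a good $\mathcal B$, put $\xi_B=H_B/\theta$ and $S=\sum_{B\in\mathcal B}\xi_B$. Then $\max_B\|\xi_B\|_2^2=O(m^{3/2}/T)\to0$. Lemma A.4 holds along every sequence of good configurations, and hence uniformly over them. Let $\Lambda_\iota$ be the conditional density, under $P_\iota$, of the signs in the blocks of $\mathcal B$. By (A.2),
$$\Lambda_\iota^{\le p}=\sum_{0\le k\le p/(2d)}(\iota\theta)^kS^{[k]}.\tag{A.5}$$
Because $4d\le p<8d$, the largest $k$ in this sum is $2$ or $3$.

*Step 3: new densities with the same low-order moments.* If $\tau>0$, then $\lambda$ converges by (A.4). In that case we replace $\lambda$ by its limit, which preserves (A.4), and put $\zeta=\sqrt{1+\lambda^2}$. If $\tau=0$, then $\lambda\to\infty$, and we put $\zeta=\lambda$. In both cases define
$$\pi_0^\pm=\frac1{2\zeta^2},\qquad\pi_\iota^\pm=\frac{\zeta\pm\iota\lambda}{2\zeta}\quad(\iota=\pm1).$$
For large $T$ and every good $\mathcal B$, we construct nonnegative functions $\Psi_\pm$ with mean $1+o(1)$, and functions $\Lambda'_\iota$, such that
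$$(\Lambda_\iota')^{\le p}=\Lambda_\iota^{\le p},\qquad\Lambda'_\iota\ge(1-\varepsilon)(\pi_\iota^+\Psi_++\pi_\iota^-\Psi_-).\tag{A.6}$$
These two properties imply that $\Lambda'_\iota$ is a probability density.

*Case $\tau>0$.* The law with masses $\pi_\iota^\pm$ at $\pm\zeta$, and any remaining mass at $0$, has mean $\iota\lambda$ and variance one. Choose fixed continuous functions $\psi_\pm\ge0$, supported in small intervals around $\pm\zeta$, with $\mathrm E\psi_\pm(Z)=1$. Put
$$f_\iota=(1-\varepsilon)(\pi_\iota^+\psi_++\pi_\iota^-\psi_-),\qquad n_k=\mathrm E(Z+\iota\lambda)^k-\mathrm E[Z^kf_\iota(Z)].$$
As the intervals shrink, the matrix $(n_{i+j})_{0\le i,j\le1}$ converges. Its limit is at least $\varepsilon$ times the corresponding moment matrix of $Z+\iota\lambda$, in the positive semidefinite order. It is therefore positive definite when the intervals are small enough.

Let $g_\iota$ be given by Lemma A.5. For $k\le3$, the $k$th Hermite coefficient of $f_\iota+g_\iota$ is $\mathrm E\,\mathrm{He}_k(Z+\iota\lambda)=(\iota\lambda)^k$. By Lemma A.4 and (A.5),
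$$\big\|\{\Lambda_\iota-(f_\iota+g_\iota)(S)\}^{\le p}\big\|_2\to0.$$
Lemma A.1 provides a function $G_\iota$ with this low-degree part and $\|G_\iota\|_\infty\to0$. Since $\inf g_\iota>0$, (A.6) holds with $\Lambda'_\iota=(f_\iota+g_\iota)(S)+G_\iota$ and $\Psi_\pm=\psi_\pm(S)$.

*Case $\tau=0$.* Take $\Psi_\pm=\Lambda'_{\pm1}=\Lambda_{\pm1}$. Let $g$ be given by Lemma A.5 with moments $(1,0,\varepsilon,0)$. Its first four Hermite coefficients are $(1,0,\varepsilon-1,0)$. By Lemma A.4 and (A.5), in $L^2$,
$$\Big\{\frac{1-\varepsilon}{2\theta^2}(\Lambda_1+\Lambda_{-1})+g(S)\Big\}^{\le p}=(1-\varepsilon)(\theta^{-2}+S^{[2]})+1+(\varepsilon-1)S^{[2]}+o(1)=1+o(1).$$
By Lemma A.1, adding a function that is uniformly $o(1)$ to the expression in braces makes its low-degree part exactly $1$. Call the result $\Lambda_0'$. Since $\inf g>0$ and $\theta\le\lambda$, (A.6) holds.

*Step 4: the least favourable laws.* Define $Q_\iota$ in the same way as $P_\iota$, except that $\Lambda_\iota$ is replaced by $\Lambda_\iota'$ whenever $\mathcal B$ is good. Given the cuts, the signs in $\mathcal B$ remain independent of all other signs. By (A.6), $Q_\iota$ and $P_\iota$ have exactly the same moments up to order $p$, on all of $\mathbb Z$. Therefore $Q_{\pm1}\in\mathcal C$, $Q_0\in\mathcal W$, and $Q_\iota$ has $V=1+\iota\Delta$.

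Define laws $\nu_\pm$ on $\{-1,1\}^T$ by drawing $\mathcal B$ conditionally on being good, and then using the density $\Psi_\pm/\mathrm E\Psi_\pm$. At most two short blocks straddle the ends of $[1,T]$. Each changes the conditional density of the observations by a factor $1+O(m^{-1/4})$. So, for large $T$, the law of the observations under $Q_\iota$ satisfies the inequality between measures
$$Q_\iota^{(T)}\ge(1-2\varepsilon)(\pi_\iota^+\nu_++\pi_\iota^-\nu_-).\tag{A.7}$$

*Step 5: the risk.* Write the means of $\widehat V$ under $\nu_\pm$ as $1+v\pm\zeta u$. By (A.7) and Jensen's inequality,
$$\mathrm E_{Q_\iota}(\widehat V-1-\iota\Delta)^2\ge(1-2\varepsilon)\sum_\pm\pi_\iota^\pm(v\pm\zeta u-\iota\Delta)^2.$$
For $\iota=0$, the sum is at least $u^2$. Its average over $\iota=\pm1$ is $v^2+(\zeta^2-\lambda^2)u^2+(\Delta-\lambda u)^2$. Since $\Delta\to0$, for large $T$ we obtain
$$R_0(\widehat V)\ge(1-2\varepsilon)u^2,\qquad R(\widehat V)\ge(1-3\varepsilon)\big[(\zeta^2-\lambda^2)u^2+(\Delta-\lambda u)^2\big].\tag{A.8}$$

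Put $u=\sigma z$. The bracket divided by $b^2$ is a quadratic in $z$. By (A.4), in both cases of Step 3 its coefficients converge to those of
$$\Phi(z)=\tau^2z^2+(2\beta+1-2\beta z)^2.$$
This function is strictly convex, with $\Phi(1)=1+\tau^2$ and $\Phi'(1)=2\tau^2-4\beta\le0$.

In part (i), $\Phi'(1)=0$, so $1+\tau^2$ is the global minimum of $\Phi$. In part (ii), the hypothesis and (A.8) give $z\le(1-3\varepsilon)^{-1/2}$ for large $T$, and the minimum of $\Phi$ over $z\le1$ is again $1+\tau^2$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives, in both parts,
$$\liminf R(\widehat V)/b^2\ge1+\tau^2=\lim(\sigma^2+b^2)/b^2.$$
This proves the lower bounds. The formula for the minimax risk follows from Theorem 2.1(i) with $m=m_*$. $\Box$

## B Proofs for Section 3

**PROOF of Theorem 3.2(i)** Fix a large integer $m$. Let $\rho$ have a single nonzero entry $\rho_m$, small enough that $P_\rho\in\mathcal C$. This law has $V\ne1$. Since $p<4d$, (A.2) is linear in $\rho$ for nonempty $U$. Hence $\bar P=(P_\rho+P_{-\rho})/2$ belongs to $\mathcal W$ and has $V=1$. As $\bar P\ge P_\rho/2$, an estimator that converges in probability to $1$ under $\bar P$ also does so under $P_\rho$. $\Box$

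**PROOF of Theorem 3.2(ii)** Take $P_{\pm1}$ and $\lambda$ from Step 1 of the proof of Theorem 2.2. That step is valid for every $p$, and (A.4) gives $\lambda\ge1$ for large $T$. Let $\bar\Lambda$ be the density of $X_1,\ldots,X_{2T}$ under $(P_1+P_{-1})/2$.

Given the cuts, the density under $P_{\pm1}$ has low-degree part $\sum_{k\le p/(2d)}(\pm1)^kH^{[k]}$. Here $H$ is the sum of $\alpha_Dx_D$ over the sets $D\subset[1,2T]$ that lie inside a short block, so $\|H\|_2^2\le2\lambda^2$. The odd terms cancel in the mixture, and the largest even $k$ is $2q$. Averaging over the cuts gives $\|\bar\Lambda^{\le p}\|_2\le C\lambda^{2q}$.

By Lemma A.1, there is a $G$ with $G^{\le p}=\bar\Lambda^{\le p}$ and $\|G\|_\infty\le1/\delta$, where $\delta=(C\lambda^{2q})^{-1}$. Then $1+\delta(\bar\Lambda-G)$ is at least $\delta\bar\Lambda$, and it is the density of $2T$ signs that are $p$-wise independent.

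Concatenate independent copies of this vector along $\mathbb Z$, and apply an independent uniform shift in $\{1,\ldots,2T\}$. The resulting law $Q$ is strictly stationary and ergodic, and belongs to $\mathcal W$. With probability at least $1/2$, the interval $[1,T]$ lies inside one copy. Since $P_1$ is stationary, $Q^{(T)}\ge(\delta/4)P_1^{(T)}$.

The law $P_1$ is strictly stationary and finitely dependent, and hence ergodic. The hypothesis and (A.4) therefore give, for large $T$,
$$\|\widehat V-1\|_{L^2(P_1)}\ge\Delta-(1+\Delta)b_m\ge b_m.$$
Thus $\mathrm E_Q(\widehat V-1)^2\ge\delta b_m^2/4$. The result follows from $\lambda\sim2\beta b_m/\sigma_m$. $\Box$

**PROOF of Theorem 3.2(iii)** We always have $|\widehat V-V|\le|\widetilde V_m-V|+b_m$. Theorem 2.1, together with $V\ge1/K$ and $\sigma_m^2\le2\beta b_m^2$, gives $R(\widehat V)=O(b_m^2)$.

Put $\Xi=\widetilde V_m-\widetilde V_{m'}$, so that $\widehat V=\widetilde V_{m'}+\Xi\,\mathbf 1(|\Xi|>b_m)$. The polynomial $\Xi^{2q}$ has degree at most $4dq\le p$. Its expectation under any member of $\mathcal W$ is therefore the same as under independent signs. By (S.1) and Theorem 2.1, this expectation is $O(\sigma_m^{2q})$. Hence
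$$\mathrm E\big[\Xi^2\,\mathbf 1(|\Xi|>b_m)\big]\le b_m^{2-2q}\,\mathrm E\,\Xi^{2q}=O\big(\sigma_m^2(\sigma_m/b_m)^{2q-2}\big).$$
Combining this with $R_0(\widetilde V_{m'})=O(\sigma_{m'}^2)$ completes the proof. $\Box$
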